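\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\wcomp}{\texttt{WCOMP}}
\newcommand{\rwcomp}{\texttt{R-WCOMP}}

\title{Batched Dueling Bandits without Transitivity:\\ Nearly Tight Trade-offs between Rounds and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the batched $K$-armed dueling bandit problem, a learner schedules $T$ noisy pairwise comparisons in a few rounds. Agarwal, Ghuge and Nagarajan obtained regret nearly linear in $K$ under strong stochastic transitivity and the stochastic triangle inequality. With only a Condorcet winner, the published batched bounds are quadratic in $K$. We assume only a Condorcet winner, with gaps $\eps_j$ to the other arms, and nearly determine the number of rounds needed for both standard regret benchmarks. First, $O(B\log B)$ rounds suffice for regret $O(KT^{1/B}\log T/\emin)$. Second, for $T\ge K^2$ and $\mathrm{polylog}(T)\le x\le T$, the number of rounds necessary and sufficient for regret $x\sum_j1/\eps_j$ is $\widetilde\Theta(\log_xT+\log_x^2K)$. In particular, nearly matching the sequential instance-dependent bound takes $\log T+\log^2K$ rounds, up to powers of $\log\log T$.
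\end{abstract}

\section{Introduction}

A dueling bandit algorithm learns from relative feedback. It picks two arms, sees a noisy indication of which is preferred, and pays for how far both are from the best arm~\cite{YBKJ}. In applications such as the evaluation of search rankers, many comparisons run at once and the policy can be revised only occasionally. Agarwal, Ghuge and Nagarajan~\cite{AGN} modeled this as the \emph{batched} dueling bandit problem.

Their main results need a total order on the arms that satisfies strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Sequential algorithms need only a Condorcet winner~\cite{SG}. For batched algorithms under that weaker assumption, the best published bound~\cite{AGN2} has an additive term of order at least $K^2/\emin^2$.

We give two algorithms, \wcomp\ and \rwcomp, that need neither transitivity nor a quadratic term. We also prove a lower bound showing that both use a nearly optimal number of rounds, whether the regret is to be within a polylogarithmic or a polynomial factor of the sequential bound.

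\subsection{Preliminaries}
The arms are $[K]=\{1,\dots,K\}$, where $2\le K\le T$. In a comparison of $i$ and $j$, possibly equal, arm $i$ wins with probability $P_{i,j}=\frac12+\eps_{i,j}$, independently of the past. Here $\eps_{i,j}=-\eps_{j,i}\in(-\frac12,\frac12)$. We assume a \emph{Condorcet winner}, called arm $1$ in the analysis of our algorithms: $\eps_j:=\eps_{1,j}>0$ for all $j\ne1$. The inequality is strict, as in~\cite{AGN2,SG}; the definition in~\cite{AGN} also allows ties with the winner. Nothing is assumed about the other pairs.

If arm $j$ appears $T_j$ times in the $T$ comparisons, the regret is $R(T)=\frac12\sum_jT_j\eps_j$. We write
\[
\emin=\min_{j\ne1}\eps_j,\qquad H=\sum_{j\neq1}\frac1{\eps_j},\qquad \eps(X)=\sum_{j\in X}\eps_j .
\]
Logarithms have base $2$ unless another base is shown.

\subsection{Batch Policies}
In each round the algorithm fixes a list of comparisons and then observes all their outcomes. The list and its length may depend on earlier rounds and on internal randomness. The lengths add up to the known horizon $T$. Our bounds on the number of rounds hold in every run.

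\subsection{Results and Techniques}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|c|}\hline
&Setting&Rounds&Order of regret\\\hline
\cite[Thm.~1.3]{AGN}&SST+STI&$2B+1$&$KBT^{1/B}\log T/\emin$\\
\cite[Thm.~1.4]{AGN}&SST+STI&$B+O_\eta(1)$&$K^\eta T^{1/B}H\log T$\\
\cite[Thm.~1.1]{AGN}&Condorcet&$B$&$KT^{1/B}H\log T$\\
\cite{AGN2}&Condorcet&$B$&$T^{1/B}\big(H\log T+\widetilde O(K^2/\emin^2)\big)+T^{2/B}K^2$\\\hline
Theorem~\ref{thm:min}&Condorcet&$O(B\log B)$&$KT^{1/B}\log T/\emin$\\
Theorem~\ref{thm:inst}&Condorcet&$\widetilde O(B+m^2)$&$\max\{T^{1/B},K^{1/m}\}\,H\log^{O(1)}T$\\\hline
\end{tabular}
\caption{Upper bounds for batched dueling bandits. Here $\eta>0$ is any constant.}\label{tab}
\end{table}

Table~\ref{tab} compares our bounds with earlier ones. The first removes SST, STI and a factor $B$ from the regret bound of~\cite[Theorem~1.3]{AGN}, at the price of a factor $O(\log B)$ in rounds.

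\begin{theorem}\label{thm:min}
For every integer $B\ge2$ there is an algorithm that uses $O(B\log B)$ rounds and, on every instance with a Condorcet winner, has
\[
\E[R(T)]=O\!\left(\frac{KT^{1/B}\log T}{\emin}\right).
\]
\end{theorem}

Thus, for any constant $\eta>0$, regret $O(K\log^{1+\eta}T/\emin)$ is possible in $O(\log T)$ rounds. The cited theorem gives $O(K\log^2T/\emin)$, under SST and STI. The sharper round count of Theorem~\ref{thm:wcomp} gives regret $O(K\log T/\emin)$, which is optimal even sequentially~\cite{YBKJ}, in $O(\log T\log\log(2K))$ rounds.

The idea is to give each arm its own regret budget. If $i$ nearly ties with some arm, then $\emin$ is small in case $i$ is the winner, and more regret is allowed in that case. Arms whose being the winner would make our schedule expensive receive large weights, and are searched for closer ties. The same weights decide how often these arms are used to eliminate others. This keeps heavy arms rare.

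Our second result concerns the finer benchmark $H$.

\begin{theorem}\label{thm:inst}
For all integers $B,m\ge2$ there is an algorithm that uses $O(B\log m+m^2\log^9B)$ rounds and, on every instance with a Condorcet winner, has
\[
\E[R(T)]=O\big(\max\{T^{1/B},K^{1/m}\}\cdot H\log^{O(1)}T\big).
\]
\end{theorem}

The difficulty is that the arms best able to eliminate others may themselves lose heavily to the winner. They must be checked by further arms, which must be checked in turn. We cut this recursion short by preparing its eliminations in advance, on sets that are only sampled and never listed. This reduces a norm of the remaining gaps by a factor $K^{\Omega(1/m)}$ in $\widetilde O(m)$ rounds. An amortization argument shows that only $\widetilde O(m)$ such reductions are needed.

The extra logarithms can be moved into an additive term that does not depend on $T$. It replaces the term $\widetilde O(K^2/\emin^2)$ of~\cite{AGN2}, which is at least $H^2$.

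\begin{corollary}\label{cor}
Expected regret $O(H\log T+H\log^{O(1)}H)$ is possible in $(\log T+\log^2K)(\log\log T)^{O(1)}$ rounds.
\end{corollary}

Finally, both terms in the round count of Theorem~\ref{thm:inst} are needed.

\begin{theorem}\label{thm:lb}
Let $T\ge K^2$, and let $x\ge800B^2$ be an integer. If an algorithm uses at most $B$ rounds and has $\E[R(T)]\le xH$ on every instance with a Condorcet winner, then
\[
B=\Omega\big(\log_xT+\log_x^2K\big).
\]
\end{theorem}

For $T\ge K^2$ and $\mathrm{polylog}(T)\le x\le T$, Theorem~\ref{thm:inst} with $B=\lceil2\log_xT\rceil$ and $m=1+\lceil2\log_xK\rceil$ matches this bound up to a power of $\log(2\log_xT)$. The term $\log_xT$ is proved on instances with equal gaps, so it also applies to the benchmark $K/\emin$ of Theorem~\ref{thm:min}.

Our constants are large. For a small fixed number of rounds, the bounds of~\cite{AGN,AGN2} can be better. We do not know whether the logarithmic factors in our round counts are necessary.

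\section{Related Work}
Yue et al.~\cite{YBKJ} studied dueling bandits under SST and STI. Under the Condorcet assumption, the sequential bounds of~\cite{Zoghi,Komiyama} contain a term quadratic in $K$. Saha and Gaillard~\cite{SG} obtained $O(H\log T)$ by playing two best-of-both-worlds bandit algorithms against each other. Recent sequential work includes~\cite{Saad,WD}. The papers closest to ours are~\cite{AGN,AGN2}, and we follow them in using selected arms as anchors that eliminate others. For ordinary bandits, the factor $T^{1/B}$ was established in~\cite{Perchet,Gao,Esf}.

Several of our tools have earlier sources. The knockout with growing groups is Valiant's~\cite{Valiant}. The doubly exponential scales resemble the minimax grid of~\cite{Perchet}. Mixing many coarse trials with few precise ones is Levin's work-investment strategy; see~\cite{Goldreich}. Working on a sample so that few exceptions remain is in the spirit of Clarkson~\cite{Clarkson} and of the seed sets of~\cite{AGN}. Corollary~\ref{cor} uses the explore-then-verify scheme of Karnin~\cite{Karnin}. The $\log_xT$ lower bound adapts~\cite{Gao,AGN}, and the $\log_x^2K$ bound uses a form of pointer chasing~\cite{NW}.

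\section{An Algorithm for Batched Dueling Bandits}\label{sec:alg}

Both algorithms have a parameter $q\ge16$. For a large constant $C$, set
\[
p=7/4,\qquad\lambda=C\log T,\qquad L=\lceil\log_qK\rceil,\qquad N=\lceil\log_q(KT)\rceil .
\]
A \emph{test} of distinct arms $i,j$ at scale $\delta<\frac12$ compares them $\lceil\lambda/\delta^2\rceil$ times. An arm \emph{defeats} the other if it wins more than a fraction $\frac12+\frac\delta2$ of these comparisons. If $\delta\ge\frac12$ or $i=j$, the test makes no comparisons and nobody is defeated.

Both algorithms keep an active set $A$. When $|A|=1$ or the main loop ends, they compare an active arm with itself for the remaining time. They stop in any case after $T$ comparisons.

\subsection{Reweighting}
A \emph{state} consists of the set $A$, a number $n\ge|A|$, weights $z_j\ge1$ for $j\in A$, and a scale $\gamma$. Algorithm~\ref{alg:rew} divides the scale by $q$ in two rounds.

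It uses the scales $\delta_k=2^kq^{-12}\gamma$, for those integers $k\ge0$ with $\delta_k<\frac12$. A \emph{$k$-trial} of an ordered pair $(i,j)$ makes $\lceil6(k+1)/\delta_k^2\rceil$ new comparisons. It \emph{succeeds} if $i$ wins more than a fraction $\frac12+\frac{\delta_k}2$ of them. Each $\Poi(y)$ denotes an independent Poisson variable of mean $y$.

\begin{algorithm}[ht]
\caption{\textsc{Reweight}}\label{alg:rew}
\begin{algorithmic}[1]
\State For all $(i,j)\in A^2$ and all $k$, run $\Poi(\lambda2^{pk}z_i^2/n)$ $k$-trials. Delete $j$ from $A$ if at least $\lambda$ trials with second arm $j$ succeed.
\State For all remaining $(i,j)\in A^2$ and all $k$, run $\Poi(\lambda2^{pk}z_j/n)$ $k$-trials. Let $\lambda\hat s_i$ be the number of these that succeed and have first arm $i$.
\State Set $z_i\gets\min\big\{q^4z_i,\ \max\{1,(q^{-14}(1+\hat s_i))^{2/3}\}\big\}$ for $i\in A$, and $\gamma\gets\gamma/q$.
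\end{algorithmic}
\end{algorithm}

\subsection{The Weighted Comparisons Algorithm}
After each reweighting, \wcomp\ seeks for each arm $i$ an opponent that $i$ fails to defeat at scale $\gamma/z_i$. A knockout finds one for all surviving arms but at most one. That arm is then tested against everybody, at scales that decrease slowly enough to keep the regret small.

\begin{algorithm}[ht]
\caption{\wcomp\ (\textsc{Weighted Comparisons})}
\begin{algorithmic}[1]
\State $A\gets[K]$, $n\gets K$, $\gamma\gets\frac12$, $z_j\gets1$ for all $j$
\While{$\gamma>1/(2KT)$}\Comment{one stage}
\State \textsc{Reweight}; $U\gets A$
\While{$|U|\ge2$}\Comment{knockout, one round per iteration}
\State $g\gets\lceil q(K/|U|)^{1/98}\rceil$; split $U$ into $\lceil|U|/g\rceil$ groups of size at most $g$
\State test each pair $i\ne j$ in a group at scale $\gamma/\min\{z_i,z_j\}$
\State delete all defeated arms from $A$ and $U$
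\State for each such pair with no defeat, remove one of its arms of least weight from $U$
\EndWhile
\If{$U=\{i\}$}\Comment{vetting}
\State let $\sigma_t=\gamma q^{(3/2)^t-2}$, and let $t_0\ge0$ be least with $\sigma_{t_0+1}\ge2K\gamma$
\For{$t=t_0,t_0-1,\dots,0$, as long as $i\in A$}
\State test $i$ against all of $A$ at scale $\sigma_t$; delete all defeated arms from $A$
\EndFor
\State $z_i\gets1$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:min} follows from the next theorem with $q=\max\{16,T^{1/(24B)}\}$, for which $L\le N\le48B$.

\begin{theorem}\label{thm:wcomp}
\wcomp\ uses $O(N\log(2L))$ rounds and has expected regret $O(q^{24}K\log T/\emin)$.
\end{theorem}

\section{Regret Analysis}\label{sec:analysis}

Call a test at scale $\delta$ \emph{accurate} if it makes no comparisons or its empirical frequency is within $\delta/4$ of the mean. Call a count $X\sim\Poi(\lambda y)$ \emph{accurate} if $|X/\lambda-y|\le\frac14\max\{1,y\}$.

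\begin{lemma}\label{lem:acc}
A test or count is inaccurate with probability at most $2e^{-\lambda/40}$. In an accurate test, $i$ defeats $j$ if $\eps_{i,j}\ge\delta$, and does not if $\eps_{i,j}\le\delta/4$. An accurate count has $X\ge\lambda$ if $y\ge2$, $X<\lambda$ if $y\le\frac12$, and $X>0$ if $y\ge1$. Moreover, $1+X/\lambda$ is within a factor $2$ of $1+y$.
\end{lemma}
\begin{proof}
The probability bounds follow from Hoeffding's inequality and from Bernstein's bound $\pr(|X-\lambda y|>u)\le2\exp(-u^2/(2\lambda y+2u/3))$. The other claims follow from the definitions.
\end{proof}

For either algorithm, let $G$ be the event that all tests and counts used in its analysis are accurate. Individual $k$-trials are allowed to err. There are $T^{O(1)}$ tests and counts, so for any constant $c$ we get $\pr(\overline G)\le T^{-c}$ by taking $C$ large. Hence $\overline G$ contributes at most $1$ to the expected regret. If, outside $G$, the algorithm reaches its bound on rounds or runs out of arms, it finishes arbitrarily in one round.

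All structural statements below are made on $G$. In particular, arm $1$ is never defeated in a test. The \emph{cost} of a step is the expectation of its regret times the indicator of $G$, given the history before the step. We ignore the stop at time $T$, which only lowers regret.

Call a state \emph{balanced} if $1\in A$ and
\begin{equation}\label{eq:bal}
\sum_{j\in A}z_j^{7/2}\le2n,\qquad\qquad\sum_{j\in A}z_j(\eps_j/\gamma)^p\le nz_1^{3/2}.
\end{equation}
Deleting arms other than $1$ preserves balance. Put $\Phi=\lambda nz_1^{6/7}/\gamma$.

\begin{lemma}\label{lem:holder}
In a balanced state, $\eps_j\le2n\gamma$ for all $j\in A$. If $U\subseteq A$ and $\mu=|U|/n$, then
\[
\sum_{j\in U}z_j^2\eps_j\le2n\gamma z_1^{6/7}\mu^{1/49},\qquad\sum_{j\in U}z_j^2\le2n\mu^{3/7}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:bal}, $(\eps_j/\gamma)^{7/4}\le n(2n)^{3/7}$, which gives the first claim. H\"older's inequality gives
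\[
\sum_{U}z_j^2\eps_j\le\Big(\sum_Uz_j\eps_j^{7/4}\Big)^{4/7}\Big(\sum_Uz_j^{7/2}\Big)^{20/49}|U|^{1/49},\qquad
\sum_Uz_j^2\le\Big(\sum_Uz_j^{7/2}\Big)^{4/7}|U|^{3/7}.
\]
Now substitute~\eqref{eq:bal}.
\end{proof}

\begin{lemma}\label{lem:rew}
Applied to a balanced state, \textsc{Reweight} has cost $O(q^{24}\Phi)$ and produces a balanced state.
\end{lemma}
\begin{proof}
Primes denote the new state. Let $\pi^k_{ij}$ be the success probability of a $k$-trial of $(i,j)$, and let $\Gamma_{ij}=\sum_k2^{pk}\pi_{ij}^k$. By Hoeffding's inequality, $\pi^k_{i1}\le20^{-(k+1)}$, and $\pi^k_{1j}\ge0.95$ if $\eps_j\ge\delta_k$. Summing the first bound, and using the second for the largest such $k$ if there is one, we get
\begin{equation}\label{eq:gamma}
\Gamma_{i1}\le\tfrac1{16},\qquad(\eps_j/\delta_0)^p\le1+4\Gamma_{1j}.
\end{equation}
The count of arm $j$ in line 1 is $\Poi(\lambda y_j)$, where $y_j=\frac1n\sum_{i\in A}z_i^2\Gamma_{ij}$. Since $y_1\le\frac18$, arm $1$ survives. Every survivor has $y_j<2$. The count $\lambda\hat s_i$ is $\Poi(\lambda s_i)$, where $s_i=\frac1n\sum_{j\in A'}z_j\Gamma_{ij}$. Exchanging sums gives
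\[
\sum_{i\in A'}z_i^2s_i\le\sum_{j\in A'}z_jy_j\le4n.
\]
If $z_i'>1$, then $(z_i')^{7/2}=(z_i')^2(z_i')^{3/2}\le q^8z_i^2\cdot2q^{-14}(1+s_i)$. So $\sum_{A'}(z_i')^{7/2}\le n+12q^{-6}n\le2n$.

For the second condition, let $S=\sum_{j\in A'}z_j(\eps_j/\gamma)^p$. Its new left side is at most $q^{4+p}S\le q^6S$. If $z_1'=q^4z_1$, then $q^6S\le n(z_1')^{3/2}$ by~\eqref{eq:bal}. Otherwise,~\eqref{eq:gamma} and $(\delta_0/\gamma)^p=q^{-21}$ give
\[
q^6S\le q^{-15}\cdot4n(1+s_1)\le8q^{-15}n(1+\hat s_1)\le n(z_1')^{3/2}.
\]
Finally, arm $j$ takes part in $O(\lambda2^{pk}z_j^2)$ $k$-trials in expectation. As $p<2$, it appears in $O(\lambda z_j^2/\delta_0^2)$ comparisons in expectation. Lemma~\ref{lem:holder} gives the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wcomp}]
We show by induction that each stage starts in a balanced state with
\begin{equation}\label{eq:cert}
\emin\le\gamma/z_1 .
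\end{equation}
This holds initially. Reweighting preserves balance and multiplies $\Phi$ by at most $q^5$. In the next two paragraphs, $\gamma,z$ and $\Phi$ refer to the reweighted state.

\paragraph{The knockout.} Let $\mu=|U|/K$. At most one arm of each group stays in $U$. So an iteration either ends the knockout or replaces $\mu$ by at most $2\mu/g\le q^{-1/2}\mu^{99/98}$. There are therefore $O(\log(2L))$ iterations. In one iteration arm $j\in U$ appears $O(\lambda gz_j^2/\gamma^2)$ times. By Lemma~\ref{lem:holder} the regret is $O(g\mu^{1/49}\Phi)=O(q\mu^{1/98}\Phi)$, and these bounds sum to $O(q\Phi)$. If arm $1$ leaves $U$, it has failed to defeat another arm at scale $\gamma/z_1$, so~\eqref{eq:cert} holds.

\paragraph{The vetting.} There are $O(\log(2L))$ steps. At step $t$ we have $\eps_i\le\sigma_{t+1}$. For $t=t_0$ this is Lemma~\ref{lem:holder}, and later it holds because arm $1$ has not defeated $i$. The regret is thus
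\[
O(\lambda)\sum_t\frac{K\sigma_{t+1}+\eps(A)}{\sigma_t^2}=O(q^2\Phi),
\]
using $\sigma_{t+1}/\sigma_t^2=\gamma^{-1}q^{2-(3/2)^t/2}$, $\sum_t\sigma_t^{-2}=O(q^2/\gamma^2)$ and Lemma~\ref{lem:holder}. If $i\ne1$, resetting $z_i$ preserves~\eqref{eq:bal} and~\eqref{eq:cert}. If $i=1$, every surviving arm has $\eps_j<\sigma_0=\gamma/q$. Then~\eqref{eq:bal} holds with $z_1=1$, and either $A=\{1\}$ or~\eqref{eq:cert} holds. This completes the induction.

\paragraph{Summing over stages.} By~\eqref{eq:cert}, a stage that starts at scale $\gamma$ has $\gamma\ge\emin$ and cost $O(q^{24}\lambda K\emin^{-6/7}\gamma^{-1/7})$. These bounds form a geometric series with sum $O(q^{24}\lambda K/\emin)$. There are at most $N$ stages. Afterwards every active arm has gap at most $1/T$ by Lemma~\ref{lem:holder}, so the last round adds at most $1$.
\end{proof}

\section{A Recursive Algorithm for Instance-Dependent Regret}

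Call a pair $(A,M)$ \emph{valid} if $1\in A$ and $\sum_{j\in A}\eps_j^p\le M^p$. Then $\eps(A)\le|A|^{3/7}M$. By Cauchy--Schwarz, $H\ge(|A|-1)^2/\eps(A)$, so a valid pair with $|A|\ge2$ satisfies
\begin{equation}\label{eq:H}
H\ge|A|^{11/7}/(4M).
\end{equation}
The following subroutine decreases $M$ at a cost comparable to this lower bound.

\begin{lemma}\label{lem:refine}
There is an integer constant $C_1$ with the following property. Given a valid pair $(A,M)$ and $q\ge16$, the procedure \textsc{Refine}$(A,M,q)$ returns $A'\subseteq A$ such that $(A',M/q)$ is valid. It uses $O(L\log^7(2L))$ rounds and has cost $O(q^{C_1}\log^{O(1)}T\cdot|A|^{11/7}/M)$.
\end{lemma}

\subsection{The Main Loop}
Calling \textsc{Refine} $N$ times would take about $NL$ rounds. Instead, \rwcomp\ (Algorithm~\ref{alg:main}) reweights for as long as it can certify that $H$ is large, and refines only when this fails. It uses two more operations.

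\paragraph{Probes.} In \textsc{Probe}$(U,g)$, each $i\in U$ gives each $j\in A\setminus\{i\}$ a multiplicity $\Poi(\lambda g/n)$. It is tested at scale $\gamma/(gz_i)$ against the arms of positive multiplicity. It leaves $U$ if the arms that it fails to defeat have total multiplicity at least $\lambda$. This takes one round and does not change $A$.

\paragraph{Purges.} When an epoch of Algorithm~\ref{alg:main} stalls, we record $n,M_0,t,\gamma,g$ and a set $W$ of $\lceil|U|/2\rceil$ arms of least weight in $U$. The recorded purge becomes \emph{due} once $M\le M_0q^{-2t}g^{-470}$. If at that time $|A|\le n/\sqrt g$, it is discarded. Otherwise we draw $w$ uniformly from $W$, test it against all of $A$ at scale $\gamma g^{-87}$, and delete the arms it defeats. The arm $w$ need not be active.

\begin{algorithm}[ht]
\caption{\rwcomp\ (\textsc{Recursive Weighted Comparisons})}\label{alg:main}
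\begin{algorithmic}[1]
\State $A\gets[K]$, $M\gets K$
\While{$M>1/T$}\Comment{one epoch}
\State $n\gets|A|$, $M_0\gets M$, $\gamma\gets M/n^{1/p}$, $t\gets0$, $z_j\gets1$ for all $j\in A$
\Repeat\Comment{one stage}
\State $t\gets t+1$; \textsc{Reweight}; $U\gets A$; $g\gets q$; \textsc{Probe}$(U,g)$
\While{$0<|U|\le n(q/g^2)^{147}$}
\State $g\gets g^2$; \textsc{Probe}$(U,g)$
\EndWhile
\Until{$U\ne\emptyset$ or $M_0q^{-t}\le1/T$}
\State if $U\neq\emptyset$, the epoch \emph{stalls}: record a purge
\State $u\gets t$
\While{$u>0$}
\State $v\gets\lceil u/C_1\rceil$; $A\gets\textsc{Refine}(A,M,q^v)$; $M\gets M/q^v$; $u\gets u-v$
\EndWhile
\State carry out or discard, one at a time, the purges that have become due
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rwcomp}
\rwcomp\ uses $O(N\log(2L)+L^2\log^9(2N))$ rounds and has expected regret $O(q^{C_2}H\log^{O(1)}T)$, for a constant $C_2$.
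\end{theorem}

Theorem~\ref{thm:inst} follows with $q=\max\{16,T^{1/(C_2B)},K^{1/(C_2m)}\}$, for which $N=O(B)$ and $L=O(m)$.

\subsection{The Refinement Procedure}
The following notation is local to \textsc{Refine}$(A,M,q)$:
\[
n=|A|\ge2,\quad d=\lceil\log_qn\rceil,\quad\bar k=\lceil d/2\rceil,\quad\bar a=\lfloor d/24\rfloor,\quad\gamma=\frac{M}{qn^{1/p}},\quad\gamma_k=q^k\gamma .
\]
For each pair of arms and each integer $k\in[-2,\bar k]$ we fix one test at scale $\gamma_k$. We regard all outcomes as drawn in advance, and perform a test only when its outcome is needed. Write $i\to_kj$ if $i$ defeats $j$ in this test.

The first round performs all tests at scale $\gamma_{\bar k}$ and deletes the defeated arms. From then on $A$ denotes the remaining set, and neither $A$ nor $n$ changes. All arms of $A$ have $\eps_j<\gamma_{\bar k}$.

A set $X\subseteq A$ has \emph{rank $a$} if $|X|\le nq^{-a}$. It is \emph{$(a,b)$-light} if in addition $\sum_{j\in X}\eps_j^p\le nq^{-a}\gamma_b^p$. In that case $\eps(X)\le nq^{-a}\gamma_b$ by H\"older's inequality. Both properties pass to subsets. The set $A$ is $(0,1)$-light, and we need a $(0,0)$-light subset containing arm $1$.

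\paragraph{Checks.} A \emph{panel} from $X$ with rate $\rho$ and level $b\ge0$ is a random multiset. It contains $\Poi(\lambda\rho q^{p(k-b+2)})$ copies of $(i,k)$ for each $i\in X$ and $b-2\le k\le\bar k$. Each of the following two \emph{checks} draws a new such panel and shrinks $Y$.
\begin{itemize}
\item \textsc{Attack}$(Y,X,\rho,b)$ keeps $j\in Y$ if no entry $(i,k)$ has $i\to_kj$.
\item \textsc{Screen}$(Y,X,\rho,b)$ keeps $j\in Y$ if at least $\lambda$ entries $(i,k)$ have $j\to_ki$.
\end{itemize}
Once its panel is drawn, a check has a verdict on every arm of $A$. It can therefore be \emph{replayed} on another set, with the same panel.

\paragraph{Explicit and implicit sets.} An \emph{explicit} set is stored as a list of arms. Applying a check to it, or replaying several checks at once, takes one round. An \emph{implicit} set starts as $A$ and is stored as the list of checks applied to it, with their panels. These checks are not evaluated when they are applied.

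To draw a panel from an implicit set $X$, we draw one from $A$, evaluate all the stored checks of $X$ on the arms that occur in it, and keep the entries whose arms pass. This takes one round and gives exactly a panel from $X$.

\begin{algorithm}[ht]
\caption{\textsc{Clean}$(D,a,b)$, which shrinks the set $D$ in place}\label{alg:clean}
\begin{algorithmic}[1]
\State if $b>a$, return
\State \textsc{Clean}$(D,a,2b+1)$\label{l:coarse}
\State let $E$ be a new explicit copy of $A$; $e\gets0$; $s\gets\lfloor a/4\rfloor+1$
\If{$D$ is explicit and $a\le\bar a$}\Comment{shortcut}
\State replay on $D$ all attacks applied to $V$ in \textsc{Prepare}$(a,b)$\label{l:repV}
\State \textsc{Screen}$(E,D,q^a/n,b)$\label{l:scr}
\While{$e\le\bar a$}
\State $e'\gets\min\{2e,\bar a\}$
\State replay on $E$ all attacks applied to $F$ in iterations $e,\dots,e'$ of \textsc{Prepare}$(a,b)$\label{l:repF}
\State $e\gets e'+1$
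\EndWhile
\EndIf
\While{$e\le d$}\Comment{final loop}
\State \textsc{Clean}$(E,e,2b+s)$; \textsc{Attack}$(D,E,q^{e+s+1}/n,b)$\label{l:att}
\State \textsc{Screen}$(E,D,q^a/n,b)$; $e\gets e+s$\label{l:scr2}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Prepare}$(a,b)$}
\begin{algorithmic}[1]
\State let $V$ and $F$ be new implicit copies of $A$
\For{$f=0,\dots,\bar a$}
\State \textsc{Clean}$(F,f,2b+1)$; \textsc{Attack}$(V,F,q^{a+f+2}/n,b)$; \textsc{Screen}$(F,V,4q^a/n,b)$
\EndFor
\end{algorithmic}
\end{algorithm}

In \textsc{Clean}, the set $E$ holds the arms that could still be the winner and have a large advantage over $D$. They serve as anchors against $D$, after being cleaned themselves. The shortcut makes $E$ polynomially smaller than $n$ without any recursive call.

After its first round, \textsc{Refine} runs \textsc{Prepare}$(a,b)$ for all integers $0\le b\le a\le\bar a$. Calls with the same value of $\lfloor\log(b+1)\rfloor$ form a block and run in parallel. The blocks run in decreasing order. This order is legitimate, since \textsc{Prepare}$(a,b)$ uses only preparations of level at least $2b+1$. Finally, \textsc{Refine} runs \textsc{Clean}$(D,0,0)$ on an explicit copy $D$ of $A$ and returns $D$.

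\subsection{The Analysis}

We begin with \textsc{Refine}. At level $b$, define $c_{ij}=\sum_{k=b-2}^{\bar k}q^{p(k-b+2)}\mathbf1[i\to_kj]$. Considering the largest $k$ with $\gamma_k\le\eps_j$ shows that
\begin{equation}\label{eq:c}
\eps_j^p\le\gamma_{b-1}^p(1+c_{1j})\qquad(j\in A).
\end{equation}
The counts of arm $j$ in an attack and in a screen are Poisson, with means $\lambda\rho\sum_{i\in X}c_{ij}$ and $\lambda\rho\sum_{i\in X}c_{ji}$. We include these counts in $G$ for all $j\in A$, together with all the fixed tests. Lemma~\ref{lem:acc} then gives the following facts.
\begin{enumerate}
\item[(a)] Arm $1$ passes every attack. An arm $j$ that passes has $\sum_{i\in X}c_{ij}<1/\rho$.
\item[(b)] Arm $j$ passes a screen if $\sum_{i\in X}c_{ji}\ge2/\rho$, and fails if this sum is at most $1/(2\rho)$.
\item[(c)] After \textsc{Attack}$(Y,X,\rho_1,b)$ followed by \textsc{Screen}$(X,Y,\rho_2,b)$, we have $|X|\le2\rho_2|Y|/\rho_1$.
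\end{enumerate}
For (c), the sum of $c_{ij}$ over the remaining $i\in X$ and $j\in Y$ is at most $|Y|/\rho_1$ by (a), and at least $|X|/(2\rho_2)$ by (b).

\begin{lemma}\label{lem:correct}
If $D$ has rank $a$, then \textsc{Clean}$(D,a,b)$ makes it $(a,b)$-light and does not remove arm $1$. At line~\ref{l:repF}, the set $E$ is $(e,2b+2)$-light.
\end{lemma}
\begin{proof}
Only attacks are applied to $D$, so arm $1$ is not removed. If $b>a$, then $D$ is already $(a,b)$-light, because $n\gamma_1^p\le nq^{-a}\gamma_b^p$. All calls have $a\le d$, so we may use downward induction on $b$.

First consider \textsc{Prepare}$(a,b)$, and let $F_f$ be the set $F$ after $f$ iterations. We claim that $F_f$ is $(f,2b+2)$-light. This holds for $f=0$. In iteration $f$, the call to \textsc{Clean} makes $F$ $(f,2b+1)$-light. By (c), $|F_{f+1}|\le8nq^{-f-2}\le nq^{-f-1}$. Since $\gamma_{2b+1}^p\le q^{-1}\gamma_{2b+2}^p$, the claim follows.

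Now consider the shortcut. After line~\ref{l:repV}, $D$ is contained in the final set $V$, and so in every earlier version of $V$. An arm $j$ that passes line~\ref{l:scr} has $\sum_{i\in D}c_{ji}>nq^{-a}/2$ by (b). Again by (b), it passes every screen applied to $F$. If it also passes the attacks applied to $F$ in iterations $0,\dots,e-1$, it belongs to $F_e$. Hence $E\subseteq F_e$ whenever the shortcut evaluates its loop condition. This proves the last claim of the lemma.

With or without the shortcut, $E$ has rank $e$ when the final loop starts. By (c), an iteration leaves $|E|\le2nq^{-e-s-1}\le nq^{-e-s}$, so this remains true. At the end $e>d$, so $E$ is empty. Arm $1$ was removed from $E$ neither by an attack nor by \textsc{Clean}. It therefore failed a screen in line~\ref{l:scr} or~\ref{l:scr2}. At that moment $\sum_{j\in D}c_{1j}<2nq^{-a}$, and~\eqref{eq:c} gives $\sum_D\eps_j^p\le3nq^{-a}\gamma_{b-1}^p\le nq^{-a}\gamma_b^p$.
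\end{proof}

\begin{lemma}\label{lem:rounds}
\textsc{Refine} uses $O(d\ell^7)$ rounds, where $\ell=\log(2d)$.
\end{lemma}
\begin{proof}
Unrolling line~\ref{l:coarse}, a call to \textsc{Clean} executes its remaining lines at $O(\ell)$ levels. At each level, the shortcut takes $O(\ell)$ rounds and the final loop has at most $d/s+1$ iterations. An iteration takes $O(1)$ rounds besides its nested call, whose set is explicit. We bound four kinds of calls in turn.
\begin{enumerate}
\item Suppose $b>d/96$. If the call does not return at once, then $s>a/4>d/384$. So it makes $O(1)$ recursive calls, each at least doubling $b$. The recursion has depth $O(1)$, and the call takes $O(\ell)$ rounds.
\item Suppose $a>\bar a$. Then $s>d/96$. Each level has $O(1)$ nested calls, all of the first kind. The call takes $O(\ell^2)$ rounds.
\item Suppose $D$ is explicit and $a\le\bar a$. Because of the shortcut, all nested calls are of the second kind. The call takes $O(\ell^3d/(a+1))$ rounds. By the previous item, this bound holds for explicit sets with any $a\le d$.
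\item Suppose $D$ is implicit. The nested calls at a level have $e=0,s,2s,\dots$, and the first returns at once. The level takes $O(1+\sum_{1\le i\le d/s}\ell^3d/(is))=O(\ell^4d/s)$ rounds. The call takes $O(\ell^5d/(a+1))$ rounds.
\end{enumerate}
Summing the last bound over $a=0,\dots,\bar a$ shows that \textsc{Prepare} takes $O(\ell^6d)$ rounds. There are $O(\ell)$ blocks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
By Lemmas~\ref{lem:correct} and~\ref{lem:rounds}, it remains to bound the cost. The first round has regret $O(\lambda n\cdot n\gamma_1/\gamma_{\bar k}^2)=O(\lambda qn/\gamma)$.

Consider a check of level $b$ whose panel is drawn from an $(x,u)$-light set at rate $\rho\le q^{x+w}/n$. Suppose it is evaluated on a $(y,v)$-light set, which may depend on the panel. The regret is at most
\[
O(\lambda)\,nq^{-y}\sum_{(i,k)\in\text{panel}}\gamma_k^{-2}(\gamma_v+\eps_i).
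\]
This bound depends only on the panel. Since $\sum_{k\ge b-2}q^{p(k-b+2)}\gamma_k^{-2}\le2q^4\gamma_b^{-2}$, its expectation over the panel is
\begin{equation}\label{eq:cost}
O(\lambda^2q^{4+\xi}n/\gamma),\qquad\text{where }\xi=w-y+\max\{u,v\}-2b.
\end{equation}

\paragraph{Checks on explicit sets.} After line~\ref{l:coarse}, $D$ is $(a,2b+1)$-light. Lemma~\ref{lem:correct} gives the parameters below. In the last row, the replayed attack comes from an iteration $f\le2e$. It has a level $b'\ge2b+1$ and step $s'=\lfloor f/4\rfloor+1$, and $b'$ replaces $b$ in~\eqref{eq:cost}.
\begin{center}
\begin{tabular}{l|cccc|l}
Check&$w$&$y$&$u$&$v$&$\xi$\\\hline
screens, lines~\ref{l:scr} and~\ref{l:scr2}&$0$&$0$&$2b+1$&$1$&$1$\\
attack, line~\ref{l:att}&$s+1$&$a$&$2b+s$&$2b+1$&$2s+1-a\le3$\\
replay, line~\ref{l:repV}&$a+2$&$a$&$2b+1$&$2b+1$&$3$\\
replay, line~\ref{l:repF}&$s'+1$&$e$&$2b'+s'$&$2b+2$&$2s'+1-e\le3$
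\end{tabular}
\end{center}

\paragraph{Panels from implicit sets.} A stored check is an attack of line~\ref{l:att} with $a\le\bar a$, an attack on $V$, or a screen of $F$. If it were evaluated on all of $A$, it would have $\xi$ at most $2s+1$, $a+3$ or $a+2$, respectively. All three are at most $\bar a+3$.

Panels from implicit sets have rate $\rho\le q^{2\bar a+2}/n$. Given the past, a fixed arm occurs in the preliminary panel from $A$ with probability at most
\[
2\lambda\rho q^{p(\bar k+2)}\le2\lambda q^{2\bar a-d/8+8}\le2\lambda q^{8-\bar a},
\]
where we used $n>q^{d-1}$ and $3\bar a\le d/8$. By~\eqref{eq:cost}, evaluating one stored check on the arms that occur contributes $O(\lambda^3q^{15}n/\gamma)$ to the cost.

The procedure makes $d^{O(1)}$ evaluations of checks, on a schedule that does not depend on the data. Since $n/\gamma=qn^{11/7}/M$, the lemma follows.
\end{proof}

We now return to the notation of Algorithm~\ref{alg:main}. The pair $(A,M)$ is always valid, by Lemmas~\ref{lem:rew} and~\ref{lem:refine}, since each epoch starts in a balanced state and purges keep arm $1$.

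\begin{lemma}\label{lem:stage}
Every stage starts with $H\ge nz_1/(4\gamma)$. It takes $O(\log(2L))$ rounds, each of cost $O(\lambda^2q^{24}H)$. It uses only values $g=q^\beta$ with $\beta\le L+1$ a power of $2$.
\end{lemma}
\begin{proof}
For the first stage of an epoch, the inequality is~\eqref{eq:H}. Assume it at the start of a stage. Then \textsc{Reweight} costs $O(\lambda q^{24}H)$, and afterwards $nz_1/\gamma\le4q^5H$.

Each probe starts with $1/n\le\mu:=|U|/n\le(q/g)^{147}$. So $g\le qn$, which bounds $\beta$ and the number of rounds. By Lemma~\ref{lem:holder}, a probe has cost
\[
O(\lambda^2g^3\gamma^{-2})\sum_{i\in U}z_i^2\Big(\eps_i+\frac{\eps(A)}n\Big)=O(\lambda^2g^3\mu^{1/49}nz_1/\gamma)=O(\lambda^2q^8H).
\]
Regard the tests of a probe as drawn in advance for all pairs, and let $J_i$ be the set of other active arms that $i$ fails to defeat. The count of $i$ is $\Poi(\lambda g|J_i|/n)$. If another stage follows in the same epoch, arm $1$ left $U$ in some probe. In that probe $|J_1|>n/(2g)$, and all $j\in J_1$ have $\eps_j<\gamma/(gz_1)$. Hence $H\ge nz_1/(2\gamma)$.
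\end{proof}

\begin{lemma}\label{lem:purge}
A purge has cost $O(\lambda H)$. Once it has been carried out or discarded, $|A|\le\max\{1,n/\sqrt g\}$.
\end{lemma}
\begin{proof}
At the stall, $|U|>ng^{-294}$. At least $|U|/2$ arms are at least as heavy as any given $w\in W$, so~\eqref{eq:bal} gives $z_w\le(4g^{294})^{2/7}\le g^{85}$. Since $w$ stayed in $U$ in the last probe, $|J_w|<2n/g$. Every active $j\notin J_w\cup\{w\}$ has $\eps_{w,j}>\gamma/(4gz_w)\ge\gamma g^{-87}$, and is deleted by the purge. At most $|J_w|+1\le\max\{1,4n/g\}$ arms remain, and $4/g\le1/\sqrt g$.

Let $\gamma'=q^t\gamma=M_0/n^{1/p}$. The arms that were active at the start of the recorded epoch have total gap at most $n\gamma'$. So $\E[\eps_w]\le2g^{294}\gamma'$, and the cost is
\[
O(\lambda g^{174}\gamma^{-2}\cdot ng^{294}\gamma')=O(\lambda g^{468}q^{2t}n^{11/7}/M_0).
\]
The purge is carried out only when $|A|\ge2$, $|A|>n/\sqrt g$ and $M\le M_0q^{-2t}g^{-470}$. Then~\eqref{eq:H} gives $H\ge g^{469}q^{2t}n^{11/7}/(4M_0)$.
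\end{proof}

\begin{lemma}\label{lem:epochs}
There are $O(L\log(2N))$ epochs.
\end{lemma}
\begin{proof}
Call $\log_q(K/M)\in\{0,\dots,N\}$ the \emph{position}. An epoch with $t$ stages advances it by $t$. All epochs but the last stall.

Fix $g=q^\beta$, and number consecutively the epochs that stall with this $g$. Suppose the $k$th starts at position $x_k$ and has $t_k\ge1$ stages. Its purge is due at position $x_k+2t_k+470\beta$.

Assume that none of the purges $k_0,\dots,k_1-1$ is due when epoch $k_1$ starts. Put $y_k=x_{k_1}-x_k-470\beta$. For $k_0\le k<k_1$ we have $y_k<2t_k$, and so
\[
y_{k+1}\le y_k-t_k\le\min\{y_k/2,\ y_k-1\}.
\]
Since $y_{k_0}\le N$ and $y_{k_1}=-470\beta$, it follows that $k_1-k_0=O(\beta+\log(2N))$.

By Lemma~\ref{lem:purge}, every $O(\beta+\log(2N))$ of these epochs therefore shrink $A$ by a factor $q^{\beta/2}$, or end the algorithm. Their number is $O((1+L/\beta)(\beta+\log(2N)))$. Sum this over powers of two $\beta\le L+1$, and use $L\le N$.
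\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rwcomp}]
An epoch calls \textsc{Refine} $O(\log(2N))$ times, since each call reduces $u$ by a constant factor. There are at most $N$ stages in total. The round bound now follows from Lemmas~\ref{lem:refine}, \ref{lem:stage} and~\ref{lem:epochs}.

In an epoch with $t$ stages, Lemma~\ref{lem:stage} applied to stage $t$ gives $H\ge q^{t-1}n^{11/7}/(4M_0)$. A call to \textsc{Refine} has $M=M_0q^{u-t}$ and $(q^v)^{C_1}\le q^{u+C_1}$. Its cost is thus $O(q^{C_1+1}H\log^{O(1)}T)$. Lemmas~\ref{lem:stage} and~\ref{lem:purge} cover the other steps, and there are $\log^{O(1)}T$ steps in all. The final round uses an arm of gap at most $1/T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\tau\ge K$, let \textsc{Find}$(\tau)$ be the main loop of \rwcomp\ with $q=16$ and with $\tau$ in place of $T$, both in $\lambda$ and in the loop conditions. It outputs a \emph{candidate} if one arm remains. On $G$ this can only be arm $1$, and there is a candidate if $\tau>H$. In every run, all weights, rates and inverse scales are $\tau^{O(1)}$, so the number of comparisons has second moment $\tau^{O(1)}$. By Cauchy--Schwarz, for large $C$ the event $\overline G$ contributes $O(1)$ regret. So \textsc{Find}$(\tau)$ has expected regret $O(H\log^{O(1)}\tau)$.

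To \emph{verify} a candidate, go through the scales $\frac14,\frac18,\dots$, down to the first one below $1/\tau$. At each scale, test the candidate against the arms it has not yet defeated. Accept it if it defeats them all. This uses $O(\log\tau)$ rounds and $O(\tau^4)$ comparisons. For arm $1$ the expected regret is $O(H\log\tau)$. Accurate tests reject every other arm, and accept arm $1$ if $\tau>H$.

Run phases with $\tau_k=K^{2^k}$, $k=0,1,\dots$, up to the first with $\tau_k\ge T$. A phase verifies the previous candidate, and runs \textsc{Find} if there is none or it is rejected. At the end, compare the candidate, or else any active arm, with itself.

Phase $k$ contains an inaccuracy with probability at most $\tau_k^{-10}$. Hence verifying wrong candidates contributes $\sum_kO(\tau_k^{-10}\tau_{k+1}^4)=O(1)$, and the final round also contributes $O(1)$. Verifying arm $1$ contributes $O(H\log T)$. If $\tau_k>H$, phase $k+1$ runs \textsc{Find} with probability at most $2\tau_k^{-10}$. Since $K\le H$, the calls to \textsc{Find} contribute $O(H\log^{O(1)}H)$. There are $O(\log\log T)$ phases, so the round bound follows from Theorem~\ref{thm:rwcomp}.
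\end{proof}

\section{Lower Bound}

Fix an algorithm as in Theorem~\ref{thm:lb} and let $\eta=1/x$. We prove that $T\le x^{12B}$ and $K<x^{688\sqrt B}$, which gives the theorem. Both parts use a standard change of measure.

\begin{lemma}\label{lem:change}
Let $P$ and $P'$ be instances with entries in $[\frac14,\frac34]$, inducing laws $\pr$ and $\pr'$. Let $S$ be the sum of $(P_{i,j}-P'_{i,j})^2$ over the comparisons of the first $r$ rounds. If an event $\mathcal E$ is determined by the algorithm's random seed and the outcomes of these rounds, then
\[
\pr(\mathcal E\cap\{S\le\eta^2\})\le\pr'(\mathcal E)+2\eta .
\]
\end{lemma}
\begin{proof}
Stop the algorithm after round $r$, or before any earlier moment at which it would start a round that takes the sum above $\eta^2$. Use the chain rule and the bound $D_{\rm KL}(u\|v)\le(u-v)^2/(v(1-v))$ for Bernoulli laws. The two laws of the stopped transcript have divergence at most $16\eta^2/3$. By Pinsker's inequality their total variation distance is at most $2\eta$. The stopped transcript determines $\mathcal E\cap\{S\le\eta^2\}$.
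\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}: Dependence on $T$}
Let $\tau_r=K(8x^5)^r$, and let $t_r$ be the number of comparisons in the first $r$ rounds. Let $\pr_0$ be the law when all pairs are tied. Put $\mathcal A_r=\{t_{r-1}\le\tau_{r-1},\ t_r>\tau_r\}$.

Fix $r\ge1$ and let $\Delta^2=\eta^3K/(2\tau_{r-1})$. In the instance $P^v$, arm $v$ beats all others by $\Delta$ and the remaining pairs are tied. Let $\mathcal E_v$ be the event that the first $r$ rounds contain more than $\tau_r/2$ comparisons other than $(v,v)$. It is determined by the seed and the first $r-1$ rounds. Under $P^v$ the expected number of such comparisons is at most $2xK/\Delta^2=\eta\tau_r/2$, so $\mathcal E_v$ has probability at most $\eta$. Let $S_v$ be the sum in Lemma~\ref{lem:change} for $r-1$ rounds. Then $\pr_0(\mathcal E_v\cap\{S_v\le\eta^2\})\le3\eta$.

On $\mathcal A_r$, the event $\mathcal E_v$ fails for at most one $v$, and $\sum_vS_v\le\eta^3K$. So $\mathcal E_v\cap\{S_v\le\eta^2\}$ holds for at least $K-1-\eta K\ge K/3$ arms. Hence $\pr_0(\mathcal A_r)\le9\eta$. If $T>\tau_B$, some $\mathcal A_r$ with $r\le B$ always occurs, contradicting $9B\eta<1$. Thus $T\le Kx^{6B}\le\sqrt T\,x^{6B}$.

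\subsection{Proof of Theorem~\ref{thm:lb}: Dependence on $K$}
Let $m=\lceil\sqrt B\rceil$, so that $x\ge100m^3$. Suppose for a contradiction that $K\ge x^{344m}$. Set $\Delta_0=\frac14$ and, for $s\in[m]$,
\[
\alpha=x^7,\quad\beta=x^{21},\quad Q=x^{43},\quad R_0=Q^{m+2}\sqrt T,\quad n_s=Q^{3m+5-s},\quad\Delta_s=n_s/R_0 .
\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Family of instances.}
\begin{itemize}
\item Split the arms into \emph{layers} $V_1,\dots,V_m$ with $|V_s|=n_s$, \emph{pools} $D_1,\dots,D_m$ of size $Q^m$, and a layer $V_0$ of all other arms. The pools form the \emph{core}.
\item In $I_0$, arms of later layers and of the core beat the arms of $V_s$ by $\Delta_s$, except that $D_s$ beats $V_s$ by $\alpha\Delta_s$. All other pairs are tied.
\item In each pool, draw independently a uniformly random chain $D_s=D_{s,0}\supset\dots\supset D_{s,m}$ with $|D_{s,t}|=Q^{m-t}$.
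\item Identify $r=(s-1)m+t$ with the pair $(s,t)\in[m]^2$. Draw $h_1$ uniformly from $V_1$. For $r=(s,t)$, draw $h_{r+1}$ uniformly from $V_s\setminus\{h_1,\dots,h_r\}$.
\item For $r=(s,t)$, obtain $I_r$ from $I_{r-1}$ by moving $h_r$ from its layer to the core. It now beats each layer $V_l$ by $\Delta_l$, beats $D_{s,t-1}\setminus D_{s,t}$ by $\beta\Delta_s$, and ties with the rest of the core.
\item Obtain $I_{m^2+1}$ by moving $h_{m^2+1}$ to the core. It beats each layer $V_l$ by $\Delta_l$ and all other core arms by $\Delta_m$.
\end{itemize}
\end{minipage}}
\end{center}

There are enough arms, because $K\ge Q^{8m}\ge Q^{3m+5}$. All gaps are at most $\frac14$, because $\sqrt T\ge K$. The core has at most $Q^{m+1}$ arms.

Informally, the pool $D_s$ could eliminate layer $s$ quickly, but heavy use of it is ruled out by the arms $h_r$ that beat it. Each of these arms can be found only after the previous one. Each of the $m$ layers therefore takes $m$ rounds.

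Let $\omega$ consist of the chains and the arms $h_r$. Let $\pr_r$ be the joint law of $\omega$ and the run on $I_r$. Put $Z=x^3R_0$.

\begin{lemma}\label{lem:safe}
Let $0\le r\le m^2$. Let $h$ be one of $h_1,\dots,h_r$, or the only arm of some $D_{s,m}$. With $\pr_r$-probability at least $1-3\eta$, we have $\sum_jT_j\eps_{h,j}\le Z$, where the gaps are those of $I_r$.
\end{lemma}
\begin{proof}
Fix $\omega$. The arm $h$ loses to no arm, and ties only with core arms. Replace these ties by an advantage of $\eta/\sqrt T$. This makes $h$ a Condorcet winner with
\[
H\le4K+mR_0+Q^{m+1}x\sqrt T\le(m+2)R_0 .
\]
On the new instance the sum has expectation at most $2x(m+2)R_0\le\eta Z$. Apply Markov's inequality, and then Lemma~\ref{lem:change} to the whole run, where $S\le\eta^2$ always holds.
\end{proof}

Let $\theta_r$ be the total variation distance between $\pr_r$ and $\pr_{r+1}$, restricted to $\omega$, the seed and the outcomes of the first $r$ rounds. Then $\theta_0=0$.

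\begin{lemma}\label{lem:hybrid}
For $1\le r\le m^2$ we have $\theta_r\le\theta_{r-1}+(3m+10)\eta$.
\end{lemma}
\begin{proof}
Let $r=(s,t)$ and $V=V_s\setminus\{h_1,\dots,h_r\}$, so that $|V|\ge n_s/2$. In the first $r$ rounds, let $N_1$ count the appearances of arms of $V$, and $N_2$ those of arms of $D_s\setminus D_{s,t}$. Let $N_3$ count the comparisons between $V$ and $D_{s,t}$.

Apply Lemma~\ref{lem:safe} to the arm of $D_{s,m}$ and to $h_{(s,1)},\dots,h_{(s,t)}$. Except with $\pr_r$-probability $(3m+3)\eta$,
\begin{equation}\label{eq:N12}
N_1\le\frac Z{\alpha\Delta_s},\qquad N_2\le\frac{mZ}{\beta\Delta_s}.
\end{equation}

To bound $N_3$, work first under $\pr_{r-1}$. By Lemma~\ref{lem:safe}, the arms of $V_s\setminus\{h_1,\dots,h_{r-1}\}$ appear at most $Z/(\alpha\Delta_s)$ times, except with probability $3\eta$. Given $I_{r-1}$ and the run, $D_{s,t}$ is a uniformly random subset of $D_{s,t-1}$ of relative size $1/Q$. By Markov's inequality, except with total probability $4\eta$,
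\begin{equation}\label{eq:N3}
N_3\le\frac{xZ}{Q\alpha\Delta_s}.
\end{equation}
The comparisons of round $r$ are fixed by the seed and the first $r-1$ rounds. So~\eqref{eq:N3} fails with $\pr_r$-probability at most $4\eta+\theta_{r-1}$.

The instances $I_r$ and $I_{r+1}$ differ only on pairs $(h_{r+1},j)$. The difference is at most $2\beta\Delta_s$ for $j\in D_{s,t}$, and at most $2\alpha\Delta_s$ for $j\in D_s\setminus D_{s,t}$. For all other $j$ it is at most $2\Delta_s$: gaps to earlier layers do not change, and $\beta\Delta_{s+1}\le\Delta_s$ when $s<m$.

Under $\pr_r$, the arm $h_{r+1}$ is uniform in $V$ given the chains, $h_1,\dots,h_r$ and the run. When~\eqref{eq:N12} and~\eqref{eq:N3} hold, the sum $S$ of Lemma~\ref{lem:change} therefore has conditional mean at most
\[
\frac{4\Delta_s^2}{|V|}\big(N_1+\alpha^2N_2+\beta^2N_3\big)\le8x^3\Big(\frac1\alpha+\frac{m\alpha^2}\beta+\frac{x\beta^2}{Q\alpha}\Big)=\frac{8(m+2)}{x^4}\le\eta^3 .
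\]
Hence $\pr_r(S>\eta^2)\le\theta_{r-1}+(3m+8)\eta$. Apply Lemma~\ref{lem:change} for each $\omega$ and average.
\end{proof}

It follows that $\theta_{m^2}\le13m^3\eta\le0.13$. Since $B\le m^2$, this bound covers the whole run.

Let $h=h_{m^2+1}$, and note that $T\Delta_m=QR_0$. In $I_{m^2}$ the arm $h$ still lies in layer $m$. By Lemma~\ref{lem:safe} for the arm of $D_{m,m}$, we have $T_h\le Z/(\alpha\Delta_m)\le T$ with $\pr_{m^2}$-probability at least $1-3\eta$. The same event has $\pr_{m^2+1}$-probability at least $\frac12$.

In $I_{m^2+1}$, the arm $h$ is the Condorcet winner, all its gaps are at least $\Delta_m$, and $H\le4K+mR_0+Q^{m+1}/\Delta_m\le(m+2)R_0$. When $T_h\le T$, the other arms appear at least $T$ times. So the expected regret, averaged over $\omega$, is at least
\[
\frac{T\Delta_m}4=\frac{QR_0}4>x(m+2)R_0\ge xH .
\]
This is a contradiction. Hence $K<x^{344m}\le x^{688\sqrt B}$, and Theorem~\ref{thm:lb} is proved.\qed

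\end{document}
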